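\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Es}{\mathbb{E}_{\star}}
\newcommand{\Vs}{\mathbb{V}_{\star}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OO}{\mathrm{O}}

\begin{document}

\begin{center}
{\sc\Large An Elementary Analysis of the Multiplicatively Corrected Local Linear Smoother}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hengartner, Matzner-L\o ber, Rouvi\`ere and Burr found that a multiplicative correction of an oversmoothed local linear pilot removes the leading bias and leaves the asymptotic variance unchanged, for regression functions with only two continuous derivatives. We give a short, self-contained proof. It uses no uniform convergence theorem, no covariance calculation and no derivative of the pilot. It covers the whole original range of bandwidths, allows asymmetric errors and sharpens one remainder. The original argument tacitly uses some regularity of the kernel and the design. We state explicit conditions in its place, and show that the result is false if none is imposed.
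\medskip

\noindent{\bf Index terms:} Local linear smoother, multiplicative correction, random design.
\end{abstract}

\section{Introduction}
A local linear smoother with kernel $K$ and bandwidth $h$ estimates a regression function $m$ with a conditional variance of order $1/(nh)$ and a conditional bias whose leading term is
$$\frac{h^2}{2}\,m''(x)\int z^2K(z)\,\dd z;$$
see \cite{fg}. At the bandwidth that minimizes the mean square error, the bias is comparable to the standard deviation. It flattens peaks and displaces confidence intervals.
\medskip

For positive $m$, one remedy is to divide the responses by a pilot fit, smooth the ratios and multiply back. The idea is due to \cite{ln} and \cite{jln}, who work with four derivatives. Parametric pilots are treated by \cite{glad} and \cite{mmu}. \cite{kato} studies an additive correction computed on a separate sample, taking the smoothness of the pilot's error as a hypothesis.
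\medskip

For density estimation, \cite{hm} showed that an oversmoothed nonparametric pilot removes the leading bias at no cost in asymptotic variance. The regression version was applied to gamma spectra by \cite{burr} and analyzed by \cite{hmrb}, hereafter HMRB. Theirs is the only proof known to us, and our comparisons refer to its arXiv version. It expands the estimator in four terms and truncates the last by a diagonal argument. It then calls on \cite{br} for uniform convergence and on \cite{glad} for the variance. For the bias it needs the second derivative of the pilot's conditional mean to converge, a step that is asserted without proof.
\medskip

We keep from HMRB the centering $\mu_n$, the linear approximation of a ratio, and the observation that the second smoother reproduces the affine part of the pilot's relative error. Two devices replace the rest.
\begin{itemize}
\item We put a floor under the divisor. A union bound shows that the floor is rarely reached. The mean and variance then follow from the triangle inequality.
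\item We freeze the design fluctuation of the pilot at the point of estimation. The relative error becomes a rational function of five convolutions, and after rescaling it tends to a constant with two derivatives. One variance bound shows that freezing costs $\oo_p(h_1^2)$.
\end{itemize}

Section \ref{sec:prelim} defines the estimator and Section \ref{sec:main} states the results. Section \ref{sec:ex} illustrates the assumptions and gives the counterexample. All proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a real pair with $Y=m(X)+\varepsilon$. Here $X$ has density $f$, and $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2$. For a point $t$ and a bandwidth $h$, put $z_i=(X_i-t)/h$. The local linear weights are
\begin{equation}\label{eq:weights}
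\omega_i(t;h)=\frac1{nh}\,\frac{s_2-z_is_1}{s_0s_2-s_1^2}\,K(z_i),
\qquad s_k=\frac1{nh}\sum_i z_i^kK(z_i).
\end{equation}
They reproduce affine functions:
\begin{equation}\label{eq:affine}
\sum_i\omega_i(t;h)=1,\qquad \sum_i\omega_i(t;h)(X_i-t)=0.
\end{equation}
The point of estimation $x$ is fixed. The letter $C$ denotes a positive constant that may change from line to line and depends only on $x$, $m$, $f$, $K$ and the law of $\varepsilon$.

\subsection{Multiplicative bias reduction}
The pilot and its mean given the design are
$$\tilde m_n(t)=\sum_i\omega_i(t;h_0)Y_i,\qquad
\bar m_n(t)=\sum_i\omega_i(t;h_0)m(X_i).$$
With $w_j=\omega_j(x;h_1)$, the corrected estimator and its noiseless counterpart are
$$\widehat m_n(x)=\sum_jw_j\frac{\tilde m_n(x)}{\tilde m_n(X_j)}Y_j,\qquad
\mu_n(x)=\sum_jw_j\frac{\bar m_n(x)}{\bar m_n(X_j)}m(X_j).$$
Terms with $w_j=0$ are omitted.

\section{Theoretical Analysis of the Corrected Smoother}\label{sec:main}
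\subsection{Assumptions}
The first six assumptions are those of HMRB, without the symmetry of $\varepsilon$.
\begin{enumerate}
\item $0<a\le m\le b$.
\item $m$ has two continuous derivatives.
\item $f$ is bounded away from zero on each compact subset of its support.
\item $\E\varepsilon^4<\infty$.
\item $K$ is a symmetric probability density.
\item $h_0\to0$, $h_1/h_0\to0$ and $nh_1^3\to\infty$ (hence $h_1\to0$ and $nh_0\to\infty$).
\end{enumerate}
These alone do not imply the result, as Proposition \ref{prop:jump} shows, and the proof of HMRB uses more. It applies a bound valid on a compact set to every $X_j$ with $w_j\neq0$. It also differentiates $\bar m_n$, and thus $K$, twice, and it involves $f'(x)$ and $\int z^4K$. We use the following conditions instead.
\begin{enumerate}\setcounter{enumi}{6}
\item $H(z)=(1+|z|)^3K(z)$ is bounded and integrable. The density $f$ is bounded on a compact interval $I$ that is a neighborhood of $x$ within the support of $f$. If $K$ does not have compact support, $I$ is the whole support of $f$.
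\item The point $x$ is interior to $I$, and one of the following holds:
\begin{enumerate}
\item $f$ is continuous at $x$, $K$ is absolutely continuous, and $K'$ has bounded variation with $\int|z|^3\,|\dd K'(z)|<\infty$;
\item $f$ is Lipschitz near $x$, and $K$ has compact support and bounded variation.
\end{enumerate}
\end{enumerate}
For a compactly supported kernel and an interior point, assumption 7 only asks that $K$ be bounded and that $f$ be bounded near $x$. Assumption 8 is used only in Theorem \ref{th:bias}.

\subsection{A technical aside}
Because of its random divisors, $\widehat m_n(x)$ need not have moments. HMRB therefore write $\Es$ and $\Vs$ for moments taken after a modification on an event of vanishing probability. We use one explicit modification throughout. Regularizing a denominator for this purpose is a familiar device; see \cite{fan}.

\begin{defi}
$\Es$ and $\Vs$ denote the mean and variance, given the design, of
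$$\widehat m_n^\star(x)=\sum_jw_j\,\frac{\tilde m_n(x)}{\max\{\tilde m_n(X_j),a/2\}}\,Y_j,$$
which is set to zero if a required weight is undefined.
\end{defi}

By assumption 7, observations outside $I$ play no part in $\widehat m_n(x)$, $\widehat m_n^\star(x)$ or $\mu_n(x)$ once $n$ is large. From now on $n$ is large, every summand with $X_i\notin I$ is read as zero, and accordingly $f$ stands for $f\mathbf 1_I$. Let $T$ consist of $x$ and the design points in $I$.

The next lemma is a random design form of standard bounds on local polynomial weights; compare \citet[Section 1.6]{tsy}.

\begin{lemma}\label{lem:weights}
Under assumptions 1--7 there are events $\Omega_n$, determined by the design and with $\PP(\Omega_n)\to1$, on which the following hold for all $t\in T$ and $h\in\{h_0,h_1\}$:
\begin{gather}
s_0s_2-s_1^2\ge \frac1C,\qquad \frac1{nh}\sum_iH(z_i)\le C,\label{eq:det}\\
|\omega_i(t;h)|\le \frac{C}{nh}(1+|z_i|)K(z_i),\qquad
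\sum_i|\omega_i(t;h)|(1+z_i^2)\le C,\label{eq:wbound}\\
|\bar m_n(t)-m(t)|\le Ch_0^2.\label{eq:pilot}
\end{gather}
In particular, $\max_i|\omega_i(t;h)|$ and $\sum_i\omega_i(t;h)^2$ are at most $C/(nh)$, and $3a/4\le\bar m_n(t)\le2b$.
\end{lemma}

\subsection{Main results}
\begin{theo}\label{th:moments}
Under assumptions 1--7, $\PP\{\widehat m_n^\star(x)=\widehat m_n(x)\}\to1$, and
\begin{align*}
\Es(\widehat m_n(x)\mid X_1,\dots,X_n)&=\mu_n(x)+\OO_p\Big(\frac1{nh_0}\Big),\\
\Vs(\widehat m_n(x)\mid X_1,\dots,X_n)&=\sigma^2\sum_jw_j^2+\oo_p\Big(\frac1{nh_1}\Big).
\end{align*}
\end{theo}
These formulas imply those of HMRB's Theorem 3.1, which allow a further $\OO_p(1/(n\sqrt{h_0h_1}))$ in the mean and $\OO_p(1/(nh_0))$ in the variance. The next conclusion is that of their Theorem 3.2.

\begin{theo}\label{th:bias}
Under assumptions 1--8,
$$\Es(\widehat m_n(x)\mid X_1,\dots,X_n)=m(x)+\oo_p(h_1^2).$$
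\end{theo}

\begin{remark}
Under assumptions 1--8 the proofs also give a statement about the unmodified estimator:
$$\widehat m_n(x)=m(x)+\sum_jw_j\varepsilon_j+\oo_p\big(h_1^2+(nh_1)^{-1/2}\big).$$
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Standard kernels}
Let $x$ be interior to the support of $f$. Assumptions 7 and 8 hold for the triangular, Epanechnikov and biweight kernels, and for every compactly supported $C^2$ kernel, whenever $f$ is continuous at $x$. They hold for the uniform kernel if $f$ is Lipschitz near $x$. They hold for the Gaussian kernel if $f$ is bounded, continuous at $x$ and has a compact interval as support, as in the simulations of HMRB.

Neither their argument nor ours covers a kernel and a design that both have unbounded support. In that case the divisor need not stay away from zero. For instance, let $K$ and $f$ be standard normal and $m(t)=2+\sin t$. Fix $h_0$, and put $s=t/(1+h_0^2)$ and $v=h_0^2/(1+h_0^2)$. As $n\to\infty$, $\tilde m_n(t)$ tends to the value at $t$ of the least squares line for $m$ under $\mathcal N(s,v)$. This value is $2+e^{-v/2}(\sin s+h_0^2s\cos s)$, which has infinitely many zeros however small $h_0$ is.

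\subsection{A design density with a jump}
\begin{prop}\label{prop:jump}
Let $K$ be any compactly supported symmetric $C^2$ density with $K(0)>0$. On $[-1,1]$ let $m(t)=1+t^2$ and $f(t)=(1+\theta\,\mathrm{sign}\,t)/2$, and extend $m$ so that assumptions 1 and 2 hold. Take normal errors, $h_0=n^{-1/7}$ and $h_1=n^{-1/6}$. For some $\theta\in(0,1)$, the ratio $(\widehat m_n(0)-m(0))/h_1^2$ converges in probability to a nonzero constant.
\end{prop}
Here assumptions 1--7 hold and $1/(nh_1)=\oo(h_1^4)$. By Chebyshev's inequality, no modification on an event of vanishing probability can have both conditional bias $\oo_p(h_1^2)$ and conditional variance $\OO_p(1/(nh_1))$. So assumption 8 cannot simply be deleted.

\section{Proofs}\label{sec:proofs}
Put $N=nh_0$ and $\delta=h_1/h_0$. For independent centered variables $\xi_i$, expanding the fourth power gives
\begin{equation}\label{eq:four}
\E\Big(\sum_i\xi_i\Big)^4\le\sum_i\E\xi_i^4+3\Big(\sum_i\E\xi_i^2\Big)^2 .
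\end{equation}

\subsection{Proof of Lemma \ref{lem:weights}}
Let $\phi$ be one of the bounded integrable functions $K$, $zK$, $z^2K$, $H$, and put
$$U(t)=\frac1{nh}\sum_i\phi(z_i)-\int\phi(z)f(t+hz)\,\dd z.$$
The $\phi(z_i)$ have second and fourth moments at most $Ch$, so \eqref{eq:four} gives $\E U(t)^4\le C(nh)^{-2}$ for fixed $t$. The same holds for $t=X_j$: given $X_j$, the $j$th centered term contributes $\OO(1/(nh))$ and the others remain independent. Hence
$$\E\max_{t\in T}U(t)^4\le \frac{C}{nh^2}\longrightarrow0 .$$
It therefore suffices to check \eqref{eq:det} with the sums replaced by the integrals. These are bounded, and the determinant becomes
$$\frac12\iint(z-y)^2K(z)K(y)f(t+hz)f(t+hy)\,\dd z\,\dd y .$$
Fix $M$ with $\int_0^MK>0$. One of $[t,t+Mh]$ and $[t-Mh,t]$ lies in $I$, where $f$ is bounded below. As $K$ is symmetric, the double integral is at least $1/C$.

This proves \eqref{eq:det}, and \eqref{eq:wbound} follows from \eqref{eq:weights}. Finally, \eqref{eq:affine} and Taylor's formula bound $|\bar m_n(t)-m(t)|$ by $Ch_0^2\sum_i|\omega_i(t;h_0)|z_i^2$, which gives \eqref{eq:pilot}.\qed

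\subsection{Proof of Theorem \ref{th:moments}}
Fix a design in $\Omega_n$. In this proof, expectations and the norms $\|\cdot\|_p$ are conditional on it. The noise of the pilot is $e(t)=\sum_i\omega_i(t;h_0)\varepsilon_i$. By \eqref{eq:four} and Lemma \ref{lem:weights},
$$\|e(t)\|_4\le CN^{-1/2},\qquad t\in T.$$
The floor changes the estimator only if $|e(X_j)|>a/4$ for some $j$. This has probability at most $CnN^{-2}=C/(nh_0^2)\to0$.

Write $d_j=\max\{\tilde m_n(X_j),a/2\}$, $R_j=\tilde m_n(x)/d_j$ and $r_j=\bar m_n(x)/\bar m_n(X_j)$. Then
\begin{equation}\label{eq:split}
\widehat m_n^\star(x)-\mu_n(x)=\sum_jw_jr_j\varepsilon_j+\sum_jw_jY_j(R_j-r_j).
\end{equation}
With $e_j=|e(x)|+|e(X_j)|$ and $L_j=\{e(x)-r_je(X_j)\}/\bar m_n(X_j)$, we have
\begin{equation}\label{eq:ratio}
|R_j-r_j|\le Ce_j,\qquad |R_j-r_j-L_j|\le Ce_j^2.
\end{equation}
The first bound holds because $d_j\ge a/2$ and $|d_j-\bar m_n(X_j)|\le|e(X_j)|$. It implies the second when $e_j>a/4$. When $e_j\le a/4$ the floor is inactive, and $R_j-r_j-L_j=-L_je(X_j)/d_j$.

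\medskip\noindent\emph{Mean.} The first sum in \eqref{eq:split} is centered. Since $\E[Y_je(t)]=\sigma^2\omega_j(t;h_0)$, we have $|\E Y_jL_j|\le C/N$. So by \eqref{eq:ratio},
$$|\E Y_j(R_j-r_j)|\le C/N+C\|Y_j\|_2\|e_j\|_4^2\le C/N.$$
As $\sum_j|w_j|\le C$, the formula for the mean follows.

\medskip\noindent\emph{Variance.} By \eqref{eq:pilot}, $|r_j-1|\le C(h_0^2+|X_j-x|)$. Thus \eqref{eq:wbound} gives $\sum_jw_j^2(r_j-1)^2\le C(h_0^4+h_1^2)/(nh_1)$. Also $\|Y_j(R_j-r_j)\|_2\le C\|Y_j\|_4\|e_j\|_4\le CN^{-1/2}$. The triangle inequality in \eqref{eq:split} now yields
$$\Big\|\widehat m_n^\star(x)-\mu_n(x)-\sum_jw_j\varepsilon_j\Big\|_2\le C\,\frac{h_0^2+h_1+\sqrt\delta}{\sqrt{nh_1}}.$$
So the standard deviations of $\widehat m_n^\star(x)$ and $\sum_jw_j\varepsilon_j$ differ by $\oo((nh_1)^{-1/2})$. The latter variable has variance $\sigma^2\sum_jw_j^2\le C/(nh_1)$, and squaring finishes the proof.\qed

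\begin{remark}
HMRB compute moments after replacing $R_j-r_j$ by $L_j$ in \eqref{eq:split}. The bounds above apply to $L_j$ as well, so the moment formulas also hold under that convention.
\end{remark}

\subsection{Proof of Theorem \ref{th:bias}}
Since $1/N=h_1^2\delta/(nh_1^3)=\oo(h_1^2)$, it remains to show that $\mu_n(x)=m(x)+\oo_p(h_1^2)$. We work on the scale of the pilot. Put $Z_i=(X_i-x)/h_0$ and define $g_n$ by
$$m(x+h_0z)=\ell_n(z)+h_0^2g_n(z),\qquad \ell_n(z)=m(x)+h_0m'(x)z.$$
Then $g_n(z)\to g(z)=m''(x)z^2/2$ locally uniformly with two derivatives, and $|g_n(z)|\le Cz^2$ when $x+h_0z\in I$.

Let $A_n(u)$ be the vector of the five sums $N^{-1}\sum_i\psi(Z_i-u)q_n(Z_i)$, where
$$(\psi,q_n)=(K,1),\ (zK,1),\ (z^2K,1),\ (K,g_n),\ (zK,g_n).$$
For $|u|\le1$, each summand is at most $CH(Z_i-u)$ in absolute value. Put $\Phi(y)=(y_3y_4-y_2y_5)/(y_1y_3-y_2^2)$. By \eqref{eq:weights} and \eqref{eq:affine}, $\bar m_n(x+h_0u)=\ell_n(u)+h_0^2\Phi(A_n(u))$. Therefore
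\begin{equation}\label{eq:G}
\frac{m(x+h_0u)}{\bar m_n(x+h_0u)}=1+h_0^2G_n(u),\qquad
G_n=\frac{g_n-\Phi(A_n)}{\ell_n+h_0^2\Phi(A_n)} .
\end{equation}
By \eqref{eq:affine} again, for any $c_n$,
\begin{equation}\label{eq:mu}
\mu_n(x)-m(x)=h_0^2\,\bar m_n(x)\sum_jw_j\{G_n(Z_j)-G_n(0)-c_nZ_j\}.
\end{equation}
We must show that this sum is $\oo_p(\delta^2)$. To do so, freeze the fluctuation of $A_n$ at $u=0$. With $\bar A_n(u)=\E A_n(u)$, set
$$A_n^\circ(u)=\bar A_n(u)+A_n(0)-\bar A_n(0),$$
and define $G_n^\circ$ like $G_n$, with $A_n^\circ$ in place of $A_n$. Note that $G_n^\circ(0)=G_n(0)$.

\medskip\noindent\emph{Step 1: $G_n^\circ$ tends to a constant with two derivatives.}
Let $W$ be the space of functions on $[-1,1]$ with a Lipschitz derivative, normed by $\|F\|_\infty+\|F''\|_\infty$. This norm also controls $\|F'\|_\infty$. Hence products, and quotients by nonvanishing functions, are continuous operations on $W$.

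A coordinate of $\bar A_n(u)$ is the convolution $\int\psi(z)p_n(z+u)\,\dd z$, where $p_n(z)=q_n(z)f(x+h_0z)$. Its second derivative, in the sense of distributions, is
$$\int p_n(z+u)\,\dd\psi'(z)\ \text{ under 8(a)},\qquad
-\int p_n'(z+u)\,\dd\psi(z)\ \text{ under 8(b)}.$$
The functions $p_n$ converge locally uniformly, to $f(x)$ or to $f(x)g$. Under 8(b) their derivatives do too, for a version of $f'$ that is bounded near $x$, and $\dd\psi$ is a finite measure with compact support. Moreover $|p_n(z)|\le C(1+|z|)^r$, where $r=0$ for the first three coordinates and $r=2$ for the last two. This bound is integrable against $|\psi|\,\dd z$ and $|\dd\psi|$, and under 8(a) against $|\dd\psi'|$. (Under 8(a), the inequality $|K'(z)|\le\int_{|y|\ge|z|}|\dd K'(y)|$ gives $\int z^2|K'|<\infty$.)

By dominated convergence, $\bar A_n$ tends in $W$ to
$$A(u)=f(x)\big(1,\ 0,\ \kappa,\ g(u)+\tfrac12\kappa m''(x),\ \kappa g'(u)\big),\qquad\kappa=\int z^2K .$$
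The coordinates of $A_n(0)$ have variance at most $C/N$, so $A_n^\circ\to A$ in $W$ in probability. Since $\Phi(A)=g+\kappa m''(x)/2$, it follows that
\begin{equation}\label{eq:flat}
G_n^\circ\longrightarrow-\frac{\kappa m''(x)}{2m(x)}\quad\text{in $W$, in probability.}
\end{equation}

\medskip\noindent\emph{Step 2: the cost of freezing.}
Let $|u|\le1$. A coordinate of $A_n(u)-A_n^\circ(u)$ is $N^{-1}\sum_{i=1}^n(\zeta_i-\E\zeta_i)$, where
$$\zeta_i=\{\psi(Z_i-u)-\psi(Z_i)\}\,q_n(Z_i)\,\mathbf 1_I(X_i).$$
The $\zeta_i$ are independent and bounded by $C$. By Fubini's theorem,
$$\E\zeta_i^2\le C\,\E|\zeta_i|\le Ch_0|u|\int(1+|z|)^r\,|\dd\psi(z)|\le Ch_0|u| .$$
So the coordinate has variance at most $C|u|/N$. For $u=Z_j$, condition on $X_j$ and set the $j$th term aside. This gives
\begin{equation}\label{eq:cost}
\E\big(|A_n(Z_j)-A_n^\circ(Z_j)|\ \big|\ X_j\big)\le C\Big(\sqrt{|Z_j|/N}+1/N\Big)\quad\text{if }|Z_j|\le1 .
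\end{equation}

\medskip\noindent\emph{Step 3: summation.}
Take $c_n=(G_n^\circ)'(0)$. Let $\rho_j=|A_n(Z_j)-A_n^\circ(Z_j)|$ if $|Z_j|\le1$, and $\rho_j=Z_j^2$ otherwise. With probability tending to one, for all $j$,
\begin{equation}\label{eq:taylor}
|G_n(Z_j)-G_n(0)-c_nZ_j|\le\|(G_n^\circ)''\|_\infty Z_j^2+C\rho_j .
\end{equation}
For $|Z_j|>1$ this holds because $G_n(Z_j)$, $G_n(0)$ and $c_n$ are bounded, by \eqref{eq:pilot} and \eqref{eq:flat}. For $|Z_j|\le1$, Lemma \ref{lem:weights} and Step 1 show that $A_n(Z_j)$ and $A_n^\circ(Z_j)$ are bounded, and that at both vectors the denominators of $\Phi$ and of $G_n$ are bounded away from zero. Hence $|G_n(Z_j)-G_n^\circ(Z_j)|\le C\rho_j$, and Taylor's formula for $G_n^\circ$ gives \eqref{eq:taylor}.

Multiply \eqref{eq:taylor} by $|w_j|$ and sum. By \eqref{eq:wbound}, $\sum_j|w_j|Z_j^2\le C\delta^2$, so by \eqref{eq:flat} the first term contributes $\oo_p(\delta^2)$. For the second, the pointwise bound in \eqref{eq:wbound} and \eqref{eq:cost} give
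\begin{align*}
\E\Big[\mathbf 1_{\Omega_n}\sum_j|w_j|\rho_j\Big]
&\le C\int(1+|v|)K(v)\Big\{\sqrt{\frac{\delta|v|}N}+\frac1N+\delta^2v^2\mathbf 1_{\{|v|>1/\delta\}}\Big\}\dd v\\
&\le C\sqrt{\delta/N}+\oo(\delta^2),
\end{align*}
where we used $\delta N=nh_1\ge1$ and the integrability of $H$. Finally,
$$\sqrt{\delta/N}=\delta^2\,\frac{h_0}{\sqrt{nh_1^3}}=\oo(\delta^2).$$
Thus the sum in \eqref{eq:mu} is $\oo_p(\delta^2)$, as required.\qed

\subsection{Proof of Proposition \ref{prop:jump}}
We follow the preceding proof at $x=0$, where $\ell_n=1$ and $g_n(z)=z^2$ on the relevant range. Continuity of $f$ was used only to find the limit of $\bar A_n$. Here, for large $n$, $\bar A_n$ is a fixed $C^2$ function on $[-1,1]$. Step 1 then gives $G_n^\circ\to-B$ in $W$ in probability, where
$$B=\frac{\tau_2^2-\tau_1\tau_3}{\tau_0\tau_2-\tau_1^2},\qquad
\tau_k(u)=\int z^kK(z)\{1+\theta\,\mathrm{sign}(z+u)\}\,\dd z.$$
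Only points with $|Z_j|\le C\delta$ have $w_j\ne0$, and by Chebyshev's inequality $s_k\to\tau_k(0)/2$ in probability at $t=0$, $h=h_1$. Keeping the quadratic Taylor term in Step 3, we obtain
\begin{align*}
\mu_n(0)-m(0)&=-\tfrac12B''(0)\sum_jw_jX_j^2+\oo_p(h_1^2)\\
&=-\tfrac12B''(0)B(0)\,h_1^2+\oo_p(h_1^2).
\end{align*}
By Theorem \ref{th:moments}, $\widehat m_n(0)-\mu_n(0)=\OO_p((nh_1)^{-1/2})=\oo_p(h_1^2)$.

It remains to choose $\theta$ with $B(0)B''(0)\ne0$. The denominator of $B$ is positive. Put $\nu_k=\int|z|^kK$. Since $\tau_k'(u)=2\theta(-u)^kK(u)$, the numerator is
$$\nu_2^2-\theta^2\nu_1\nu_3+\theta^2\nu_3K(0)u^2+\OO(|u|^3).$$
By the Cauchy--Schwarz inequality, $\theta_0=\nu_2/\sqrt{\nu_1\nu_3}<1$. At $\theta=\theta_0$ the constant term vanishes, so $B''(0)>0$. For $\theta$ slightly smaller, $B(0)>0$, and $B''(0)>0$ by continuity.\qed

\end{document}
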